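\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\begin{document}

\title{Exact order of convergence of the search cost distribution\\ for the move-to-front rule with random weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A list of $n$ files with iid weights of finite mean is managed by the move-to-front rule. Barrera, Huillet and Paroissin proved that the law of the normalized stationary search cost, averaged over the weights, has a limit. We determine the Kolmogorov distance to this limit, up to absolute constants, for every such weight distribution and every $n$. Small weights can slow down the convergence: for bounded weights with a bounded density, the best general estimate is $o(n^{-2/3})$. For strictly positive weights of finite variance, we find all possible pairs of lower and upper exponents of convergence. In particular, the distance for such weights is never $n^{-\alpha+o(1)}$ with $\alpha\neq1$.
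\end{abstract}

\section{Introduction and model}\label{sec:intro}

The move-to-front rule \cite{tsetlin,mccabe} maintains a list of $n$ files by putting each requested file in the first position. We work with random popularities. Let $\omega,\omega_1,\omega_2,\dots$ be iid nonnegative weights with finite positive mean and Laplace transform $\phi$, and let $p_0=\PP(\omega=0)$. Given the weights, requests are independent, and file $i$ is requested with probability $\omega_i/W_n$, where $W_n=\omega_1+\dots+\omega_n$. Rescaling the weights does not affect the list, so we assume $\EE[\omega]=1$ unless stated otherwise.

The search cost $S_n\in\{0,\dots,n-1\}$ is the position of the requested file at stationarity, with $S_n=0$ if $W_n=0$. Its law is always averaged over the weights. Barrera, Huillet and Paroissin \cite{BHP} proved that $S_n/n$ converges in law to a variable $S$ on $[0,1-p_0]$, characterized by
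\begin{equation}\label{eq:limit}
\PP\bigl(S>1-\phi(t)\bigr)=-\phi'(t),\qquad t\geqslant0 .
\end{equation}
They proposed to use this limit to approximate the fault probability of a large cache. We ask how accurate it is, that is, how small
\[
\Delta_n=\sup_x\bigl|\PP(S_n/n\leqslant x)-\PP(S\leqslant x)\bigr|
\]
can be.

The limit theorem has been extended to transient regimes and more general arrays of weights in \cite{BF,HH}, and stable weights are treated in \cite{LLP}. For gamma weights the law of $S_n$ is explicit \cite{BHPdir}. For deterministic popularities satisfying a regularity condition, \cite{JNT} bounds the error of the related characteristic time approximation by $O(\sqrt{\log k/k})$, where $k$ is the cache size. We are not aware of an earlier rate for $\Delta_n$, or of a nontrivial lower bound, for general weights.

In section \ref{sec:rate} we prove that, for all weights of mean one and all $n$, the distance $\Delta_n$ lies between two absolute multiples of
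\[
\EE\Bigl[\omega\min\Bigl(1,\frac{\omega}{n}\Bigr)\Bigr]
+\sup_{t\geqslant1/n}\min\Bigl\{|\phi'(t)|,\ \frac{\phi(t)(1-\phi(t))|\phi'''(t)|}{n\,\phi'(t)^2}\Bigr\}.
\]
The first term measures the effect of large weights. The second can dominate even when the weights are bounded. We then describe the possible exponents of convergence for strictly positive weights of finite variance: every rate that is not $n^{-1+o(1)}$ has to oscillate between different powers of $n$. Section \ref{sec:ex} treats the four examples of \cite{BHP} and constructs the weights which show that our statements are optimal.

\section{Distance to the limiting search cost distribution}\label{sec:rate}

Barrera and Paroissin \cite{BP} expressed the law of $S_n$ as a double integral, building on the description of the stationary list by exponential ages \cite{FH}. Pitman and Tran \cite[Proposition~7]{PT} represented the size-biased permutation of iid weights by means of uniform order statistics. Our first step combines these two points of view and expresses the law of $S_n$ through the law of $S$ alone.

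Let $F$ be the distribution function of $S$, and put
\[
G=1-F,\qquad g=-\phi',\qquad q=|\phi'''|/g,\qquad w_*=\inf\{w:\PP(0<\omega\leqslant w)>0\}.
\]
For $t>0$, the numbers $\phi''(t)/g(t)$ and $q(t)$ are the first two moments of $\omega$ under the probability with density $\omega e^{-t\omega}/g(t)$. Hence $\phi''/g\leqslant\sqrt q$. The function $q$ is nonincreasing, since $-q'$ is the covariance of $\omega$ and $\omega^2$ under this probability. As $t\to\infty$ we have $\phi''/g\to w_*$ and $q\to w_*^2$, because for any $w>w_*$ the event $\{\omega>w\}$ contributes exponentially little to these moments.

Differentiating (\ref{eq:limit}) gives, at $x=1-\phi(t)$,
\begin{equation}\label{eq:G}
G'(x)=-\frac{\phi''(t)}{g(t)},\qquad \tfrac12(G^2)''(x)=G(x)G''(x)+G'(x)^2=q(t).
\end{equation}
So $G$ is convex on $[0,1]$, and in particular
\begin{equation}\label{eq:unif}
G(x)\leqslant1-x .
\end{equation}
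Inequality (\ref{eq:unif}) was conjectured in \cite{BHP}. We claim no novelty for it; see \cite[Corollary~2.2]{long} for finite lists. We set $\delta_n=F(1/n)$, so that $\delta_n\geqslant1/n$.

Finally, let $U_1<\dots<U_n$ be the order statistics of $n$ independent uniform variables on $[0,1]$. Put $U_{n+1}=1$ and $x_j=\EE[U_j]=j/(n+1)$.

\begin{thm}\label{thm:exact}
For iid nonnegative weights of mean one and $1\leqslant k\leqslant n$,
\begin{equation}\label{eq:exact}
\PP(S_n\geqslant k)=\EE\left[\frac{G(U_{k+1})}{G(U_1)}\right],
\end{equation}
with the convention $0/0=0$. Consequently,
\begin{equation}\label{eq:sandwich}
G(x_{k+1})\leqslant\EE[G(U_{k+1})]\leqslant\PP(S_n\geqslant k)\leqslant\EE[G(U_{k+1})]+\delta_n .
\end{equation}
\end{thm}

\begin{proof}
The case $k=n$ is trivial, so let $k<n$. Given the weights, the stationary list is obtained by sorting independent exponential ages $T_i$ with rates $\omega_i$, where $T_i=\infty$ if $\omega_i=0$. Thus
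\[
\PP(S_n\geqslant k)=n\,\EE\Bigl[\frac{\omega_1}{W_n};\ \omega_1>0,\ \#\{i:T_i<T_1\}\geqslant k\Bigr].
\]
Write $1/W_n=\int_0^\infty e^{-uW_n}du$ and integrate over the value $r-u$ of $T_1$. For $i\geqslant2$ we have $\EE[e^{-u\omega_i};T_i\geqslant r-u]=\phi(r)$. This recovers the formula of \cite{BP}:
\[
\PP(S_n\geqslant k)=n\int_0^\infty\!\!\int_u^\infty\phi''(r)\sum_{l=k}^{n-1}\binom{n-1}{l}(\phi(u)-\phi(r))^l\phi(r)^{n-1-l}\,dr\,du .
\]
Set $x=1-\phi(u)$ and $y=1-\phi(r)$. Then $du=dx/G(x)$ and $\phi''(r)\,dr=dF(y)$, and the sum equals $(1-x)^{n-1}\PP(U_{k+1}\leqslant y\mid U_1=x)$. Integrating in $y$ gives
\[
\PP(S_n\geqslant k)=\int_0^{1-p_0}\frac{\EE[G(U_{k+1})\mid U_1=x]}{G(x)}\,n(1-x)^{n-1}\,dx ,
\]
which is (\ref{eq:exact}). Next,
\[
0\leqslant\frac{G(U_{k+1})}{G(U_1)}-G(U_{k+1})\leqslant F(U_1).
\]
Jensen's inequality gives $\EE[F(U_1)]\leqslant F(x_1)\leqslant\delta_n$, and also the first inequality of (\ref{eq:sandwich}).
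\end{proof}

By (\ref{eq:sandwich}), the two sources of error, the factor $1/G(U_1)$ and the fluctuations of $U_{k+1}$, have the same sign. They cannot cancel, and this makes a general lower bound possible. Define
\[
L_n=\EE[\omega\min(1,\omega/n)],\qquad
R_n=\sup_{t\geqslant1/n}\min\Bigl\{g(t),\ \frac{\phi(t)(1-\phi(t))\,q(t)}{n\,g(t)}\Bigr\}.
\]

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all iid nonnegative weights of mean one and all $n\geqslant1$,
\[
c\,(L_n+R_n)\leqslant\Delta_n\leqslant C\,(L_n+R_n).
\]
\end{thm}

\begin{rem}
The statement is in the spirit of Hall's two-sided bounds in the central limit theorem \cite{hall}. The scale $\sqrt{x(1-x)/n}$ and the entropy test function used below are standard tools for Bernstein-type operators \cite{DT}. Step~4 contains a discrete form of Glaeser's inequality for nonnegative functions \cite{glaeser}.
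\end{rem}

\begin{proof}
\emph{Step 1: reduction to a convexity gap.} Let
\[
J_n=\max_{1\leqslant j\leqslant n}\bigl(\EE[G(U_j)]-G(x_j)\bigr).
\]
If $(k-1)/n\leqslant x<k/n$, then $\PP(S_n/n>x)=\PP(S_n\geqslant k)$ and $0\leqslant x_{k+1}-x\leqslant2/n$. Concavity of $F$ then gives $0\leqslant G(x)-G(x_{k+1})\leqslant2\delta_n$. The term $j=1$ in $J_n$ is at most $\delta_n$. So (\ref{eq:sandwich}) yields the first of the inequalities
\begin{equation}\label{eq:J}
|\Delta_n-J_n|\leqslant2\delta_n,\qquad \delta_n\leqslant2\Delta_n .
\end{equation}
The second holds because the distribution function of $S_n/n$ is constant on $[0,1/n)$.

We also have
\begin{equation}\label{eq:L}
L_n/2\leqslant\delta_n\leqslant4L_n .
\end{equation}
Indeed, $1-\phi(1/n)\leqslant1/n$, so $\delta_n\geqslant\EE[\omega(1-e^{-\omega/n})]\geqslant L_n/2$. For the upper bound we may assume $L_n\leqslant1/4$. Then $g(2/n)\geqslant1-2L_n\geqslant1/2$. Hence $1-\phi(2/n)\geqslant1/n$, and $\delta_n\leqslant1-g(2/n)\leqslant2L_n$.

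Put $\varepsilon=J_n+2\delta_n$. By (\ref{eq:J}), $\Delta_n\leqslant\varepsilon\leqslant9\Delta_n$. In view of (\ref{eq:L}), it remains to show that $J_n\leqslant L_n+3R_n$ and that $R_n$ is at most an absolute multiple of $\varepsilon$.

\medskip
\emph{Step 2: a kernel.} For $0<u<1$ and $1\leqslant j\leqslant n$, let
\[
\sigma(u)=\sqrt{u(1-u)/n},\qquad \kappa_j(u)=\min\bigl\{\EE(U_j-u)_+,\ \EE(u-U_j)_+\bigr\}.
\]
Let $H$ be continuous and convex on $[0,1]$, and regard $H''$ as a measure on $(0,1)$. Taylor's formula at $x_j$ gives
\begin{equation}\label{eq:taylor}
\EE[H(U_j)]-H(x_j)=\int\kappa_j(u)\,H''(du).
\end{equation}
We claim that
\begin{equation}\label{eq:kernel}
\kappa_j(u)\leqslant\frac{\sigma(u)}2,\qquad
\int_0^1\frac{\kappa_j(u)}{\sigma(u)^2}\,du\leqslant1,\qquad
\kappa_j(u)\geqslant\frac{\sigma(x_j)}{12}-|u-x_j| .
\end{equation}
Let $Z=U_j-x_j$, so that $\EE[Z^2]=x_j(1-x_j)/(n+2)$ and $\kappa_j(x_j)=\EE|Z|/2$. On $[0,x_j]$ the function $\kappa_j$ is convex and vanishes at $0$. There we get $\kappa_j(u)\leqslant(u/x_j)\sigma(x_j)/2\leqslant\sigma(u)/2$. The case $u\geqslant x_j$ is symmetric.

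For the second bound, apply (\ref{eq:taylor}) to $H(u)=u\log u+(1-u)\log(1-u)$. Since $\log z\leqslant z-1$, the left side is at most $\EE[Z^2]/(x_j(1-x_j))\leqslant1/n$.

For the third, $U_j$ has a Beta$(a,b)$ law with $a,b\geqslant1$, whose kurtosis is
\[
3+6\,\frac{(a-b)^2(a+b+1)-ab(a+b+2)}{ab(a+b+2)(a+b+3)}\leqslant9 .
\]
H\"older's inequality gives $\EE|Z|\geqslant\EE[Z^2]^{1/2}/3\geqslant\sigma(x_j)/6$. The bound follows because $\kappa_j$ is $1$-Lipschitz.

\medskip
\emph{Step 3: the upper bound.} We have $0<R_n\leqslant g(1/n)$ and $g(1/n)\geqslant1-L_n$. If $R_n=g(1/n)$, then $J_n\leqslant1\leqslant L_n+R_n$. Otherwise let $y_0=1-\phi(1/n)$, and define $y_1\in(y_0,1-p_0)$ by $G(y_1)=R_n$. On $[y_0,y_1)$ we have $G>R_n$. The definition of $R_n$, (\ref{eq:G}) and continuity therefore give
\[
\sigma^2\,(GG''+G'^2)\leqslant R_nG\quad\text{on }[y_0,y_1].
\]
In particular $\sigma^2G''\leqslant R_n$ on this interval, and $\sigma(y_1)|G'(y_1)|\leqslant R_n$.

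Let $H$ be equal to $G$ on $[y_0,y_1]$, to the tangent of $G$ at $y_0$ on $[0,y_0]$, and to $R_n$ on $[y_1,1]$. Then $H$ is convex and $-R_n\leqslant G-H\leqslant F(y_0)\leqslant L_n$. The measure $H''$ has density $G''$ on $(y_0,y_1)$ and an atom of mass $|G'(y_1)|$ at $y_1$. By (\ref{eq:taylor}) and (\ref{eq:kernel}),
\[
J_n\leqslant(L_n+R_n)+R_n+R_n/2\leqslant L_n+3R_n .
\]

\medskip
\emph{Step 4: the lower bound away from the endpoints.} Fix $t\geqslant1/n$, and put $x=1-\phi(t)$, $\sigma=\sigma(x)$ and $A=10^6$. We must bound $\min\{g(t),\sigma^2q(t)/g(t)\}$ by an absolute multiple of $\varepsilon$. We may assume $g(t)>\varepsilon$.

Suppose first that $nx(1-x)\geqslant A$. Then $1/n\leqslant\sigma/1000$ and $\sigma\leqslant x(1-x)/1000$. Let $h=\sigma/25$ and $I=[x/2,(1+x)/2]$. Each $u\in I$ lies within $1/n$ of some $x_j\in I$, and $\sigma(x_j)\geqslant\sigma/2$. For this $j$, (\ref{eq:kernel}) gives $\kappa_j(w)\geqslant(h-|w-u|)_+$ for all $w$. Hence
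\begin{equation}\label{eq:second}
G(u-h)-2G(u)+G(u+h)=\int(h-|w-u|)_+\,G''(dw)\leqslant\varepsilon,\qquad u\in I.
\end{equation}

Write $G_i=G(x+ih)$ and $d_i=G_i-G_{i+1}\geqslant0$, and let $\ell=\lfloor(1-x)/(2h)\rfloor\geqslant(1-x)/(4h)$. By (\ref{eq:second}), $d_{i-1}-d_i\leqslant\varepsilon$ for $-1\leqslant i\leqslant\ell$. For $1\leqslant k\leqslant\ell$ it follows that
\[
G_0\geqslant d_0+\dots+d_{k-1}\geqslant kd_0-\varepsilon k(k-1)/2 .
\]
Moreover, by (\ref{eq:unif}),
\[
(G_0/\ell)^2\leqslant\frac{G_0^2\,x}{n(1-x)}\leqslant\frac{G_0}n\leqslant G_0\varepsilon .
\]
Choosing $k=\min\{\ell,\lceil\sqrt{G_0/\varepsilon}\,\rceil\}$, we obtain $d_0\leqslant\frac32\sqrt{G_0\varepsilon}$. Since $\varepsilon<G_0$, this implies
\[
d_{-1}\leqslant\tfrac52\sqrt{G_0\varepsilon},\qquad d_{-2}\leqslant\tfrac72\sqrt{G_0\varepsilon},\qquad G_{-1}\leqslant\tfrac72G_0 .
\]
By (\ref{eq:G}) and the monotonicity of $q$, we have $(G^2)''\geqslant2q(t)$ on $(0,x]$. Therefore
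\begin{align*}
2h^2q(t)&\leqslant G_{-2}^2-2G_{-1}^2+G_0^2\\
&=2G_{-1}(d_{-2}-d_{-1})+d_{-2}^2+d_{-1}^2\leqslant26\,G_0\varepsilon .
\end{align*}
As $G_0=g(t)$, we conclude that $\sigma^2q(t)/g(t)\leqslant13\cdot25^2\,\varepsilon$.

\medskip
\emph{Step 5: the endpoints.} Suppose now that $nx(1-x)<A$. If $x\geqslant1/2$, then $g(t)\leqslant1-x\leqslant2A/n\leqslant A\varepsilon$. If $x<1/2$, then $x\leqslant2A/n$, so $1-g(t)=F(x)\leqslant2A\delta_n\leqslant A\varepsilon$. In that case either $g(t)\leqslant1\leqslant2A\varepsilon$, or $g(t)\geqslant1/2$ and
\[
\frac{\sigma^2q(t)}{g(t)}\leqslant\frac{4A}{n^2}|\phi'''(1/n)|
=4A\,\EE\bigl[\omega(\omega/n)^2e^{-\omega/n}\bigr]\leqslant4AL_n\leqslant4A\varepsilon .\qedhere
\]
\end{proof}

From now on the weight distribution is fixed, and $\asymp$ denotes equality up to positive constants which may depend on it. Let
\[
K(t)=\frac{\phi(t)|\phi'''(t)|}{\phi'(t)^2}=\frac{\phi(t)q(t)}{g(t)},\qquad
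\cE(z)=\sup_{t\geqslant1}\min\{zg(t),K(t)\}.
\]

\begin{coro}\label{cor:fixed}
For weights of mean one, $\Delta_n\asymp L_n+\cE(n)/n$. In particular, $\Delta_n=O(1/n)$ if and only if $\EE[\omega^2]<\infty$ and $K$ is bounded on $[1,\infty)$. If $\EE[\omega^2]<\infty$, then, whatever the positive value of the mean,
\begin{equation}\label{eq:E}
n\Delta_n\asymp\cE(n).
\end{equation}
\end{coro}

\begin{proof}
Fix $t_0>0$. For $t\geqslant t_0$, the factor $1-\phi(t)$ is bounded below. For $1/n\leqslant t\leqslant t_0$, we have $g(t)\geqslant g(t_0)$ and
\[
(1-\phi(t))|\phi'''(t)|\leqslant\EE[t\omega^3e^{-t\omega}]\leqslant\EE[\omega\min(\omega,1/t)]\leqslant nL_n .
\]
So theorem \ref{thm:main} gives the first assertion, with any $t_0$ in place of $1$ in the definition of $\cE$. The second follows since $nL_n\uparrow\EE[\omega^2]$ and $\cE(n)\uparrow\sup_{t\geqslant1}K(t)$. For (\ref{eq:E}), note that $nL_n$ is bounded and $\cE(n)\geqslant\cE(1)>0$. Rescaling the weights only changes $t_0$ and multiplies $g$ and $K$ by a constant.
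\end{proof}

When the variance is finite, the rate is thus decided by the small weights.

\begin{thm}\label{thm:small}
Assume that $\EE[\omega]=1$ and $\EE[\omega^2]<\infty$.
\begin{enumerate}
\item[(i)] We have $\displaystyle\lim_{n\to\infty}\sqrt n\,\Delta_n=w_*\sqrt{p_0(1-p_0)/(2\pi)}$.
\item[(ii)] If $p_0=0$ and $\PP(\omega\leqslant x)=O(x^\beta)$ as $x\to0$, for some $\beta\geqslant0$, then
\[
\Delta_n=o\bigl(n^{-(1+\beta)/(2+\beta)}\bigr).
\]
\end{enumerate}
Part (ii) is optimal. For each $\beta\geqslant0$ and each positive sequence $\eta_n\to0$, there are bounded weights satisfying its hypotheses such that $\Delta_n\geqslant\eta_nn^{-(1+\beta)/(2+\beta)}$ for infinitely many $n$. If $\beta\geqslant1$, they can be taken with a bounded density.
\end{thm}

\begin{proof}
We start with (ii). If $w_*>0$, then $K\leqslant q(1)/w_*$ on $[1,\infty)$, so $\Delta_n=O(1/n)$. Suppose that $w_*=0$, so that $q(t)\to0$. For every $b>0$ we have $\phi(t)\leqslant\PP(\omega\leqslant b)+g(t)/b$. Taking $b=g(t)^{1/(1+\beta)}$ gives $K\leqslant C_1qg^{-1/(1+\beta)}$ for some constant $C_1$. Hence
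\[
\min\{ng,K\}\leqslant(ng)^{\frac1{2+\beta}}K^{\frac{1+\beta}{2+\beta}}\leqslant n^{\frac1{2+\beta}}(C_1q)^{\frac{1+\beta}{2+\beta}} .
\]
Since $K$ is bounded on compact subsets of $[1,\infty)$, we get $\cE(n)=o(n^{1/(2+\beta)})$. This proves (ii). The case $\beta=0$ also gives (i) when $p_0=0$.

Now let $p_0>0$ and $u_0=1-p_0$. By (\ref{eq:J}) and (\ref{eq:L}), $\Delta_n=J_n+O(1/n)$. By (\ref{eq:G}), the measure $G''$ is the sum of an atom of mass $w_*$ at $u_0$ and an atomless measure $\nu$ of mass at most $\EE[\omega^2]$. We have $\kappa_j\leqslant n^{-1/2}$ everywhere. If $|u-x_j|\geqslant d>0$, we also have $\kappa_j(u)\leqslant\mathrm{Var}(U_j)/d\leqslant1/(nd)$. So
\[
\sqrt n\,\max_j\int\kappa_j\,d\nu\leqslant\sup_x\nu([x-d,x+d])+\frac{\EE[\omega^2]}{d\sqrt n}.
\]
Letting $n\to\infty$ and then $d\to0$ shows that the left side tends to $0$.

It remains to estimate $\max_j\kappa_j(u_0)$. Of the two expectations defining $\kappa_j(u_0)$, one increases with $j$ and the other decreases. At $j=\lceil nu_0\rceil$ both are asymptotic to $\sqrt{u_0(1-u_0)/(2\pi n)}$. Indeed, $\sqrt n(U_j-u_0)$ is then bounded in $L^2$ and converges in law to a centered normal variable of variance $u_0(1-u_0)$. The maximum therefore has the same equivalent, and (i) follows from (\ref{eq:taylor}).

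Optimality is proved in example \ref{ex:slow}.
\end{proof}

The slow rates in theorem \ref{thm:small} are obtained along subsequences only. Our last theorem shows that this is unavoidable. Define the lower and upper exponents of convergence by
\[
\underline\alpha=\liminf_{n\to\infty}\frac{\log(1/\Delta_n)}{\log n},\qquad
\overline\alpha=\limsup_{n\to\infty}\frac{\log(1/\Delta_n)}{\log n}.
\]

\begin{thm}\label{thm:triangle}
For strictly positive iid weights of finite variance,
\begin{equation}\label{eq:triangle}
\frac12\leqslant\underline\alpha\leqslant1\qquad\text{and}\qquad\frac{1+\underline\alpha}2\leqslant\overline\alpha\leqslant1 .
\end{equation}
Conversely, every pair satisfying (\ref{eq:triangle}) is attained by bounded, strictly positive weights.
\end{thm}

\begin{rem}
For such weights, $\Delta_n=n^{-\alpha+o(1)}$ therefore forces $\alpha=1$. Moreover $\Delta_n\leqslant n^{-3/4+o(1)}$ along some subsequence, and $3/4$ cannot be increased. Both hypotheses are needed, by examples \ref{ex:pareto} and \ref{ex:inflated}.
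\end{rem}

\begin{proof}
The converse is proved in example \ref{ex:triangle}. Put $\gamma_+=1-\underline\alpha$ and $\gamma_-=1-\overline\alpha$. By (\ref{eq:E}) and the monotonicity of $\cE$, these are the upper and lower limits of $\log\cE(z)/\log z$ as $z\to\infty$ through real values. For $z\geqslant1$ we have $\cE(1)\leqslant\cE(z)\leqslant\sqrt{zq(1)}$, because $gK\leqslant q$. So $0\leqslant\gamma_-\leqslant\gamma_+\leqslant1/2$. We must prove that $\gamma_-\leqslant\gamma_+/2$, and we may assume $\gamma_->0$. We shall find arbitrarily large $z$ such that $\cE$ is constant from $z$ to almost $z^2$.

Let $m=g/\phi$. It is nonincreasing, since $\phi$ is log-convex, and $g\leqslant m\leqslant1$. Also $K=q/m$. For $t\geqslant1$, set
\[
M(t)=\max_{1\leqslant s\leqslant t}K(s),\qquad N(t)=M(t)/g(t).
\]
Splitting the supremum that defines $\cE$ at $t$, we see that
\begin{equation}\label{eq:param}
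\cE(N(t))=M(t).
\end{equation}
Since $\cE$ is unbounded, $M(t)\to\infty$, and hence $m(t)\to0$. Fix $0<a<\gamma_-$ and $0<\eta<a/4$. For large $t$ we have $N(t)\geqslant1/m(t)$. By (\ref{eq:param}), we can therefore choose $T\geqslant1$ such that $K(T)=M(T)$, $m(T)<1$ and
\begin{equation}\label{eq:Mlow}
M(t)\geqslant4m(t)^{-a}>4\qquad\text{for all }t\geqslant T .
\end{equation}

Call $t\geqslant1$ \emph{good} if $q(t)\leqslant4m(t)^{2-4\eta}$, and \emph{bad} otherwise. At a good time, $K(t)\leqslant4$. Let $Y=-\log\phi$, so that $Y'=m$. We first show that $Y$ increases only by a bounded amount over the bad times. The function $v=\phi''/\phi$ satisfies $v\geqslant m^2$. From $m\leqslant\phi''/g\leqslant\sqrt q$ we get
\[
-\frac{v'}v=\frac{|\phi'''|}{\phi''}-m\geqslant\sqrt q-m\geqslant0 .
\]
At a bad time $\sqrt q-m\geqslant m^{1-2\eta}$, so $-(v^\eta)'\geqslant\eta m$. Consequently,
\begin{equation}\label{eq:bad}
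\int_{\{t\text{ bad}\}}Y'(t)\,dt\leqslant B:=v(1)^\eta/\eta .
\end{equation}
Since $p_0=0$, we have $Y(t)\to\infty$. So there are arbitrarily large good times.

Every good time after $T$ belongs to a component $(r,s)$ of the open set $\{t>T:K(t)<M(t)\}$. These components are bounded because $M\to\infty$, and they satisfy $K(s)=M(s)=M(r)$. If $(r,s)$ contains a good time, the monotonicity of $q$ and $m$, together with (\ref{eq:Mlow}), gives
\begin{equation}\label{eq:drop}
m(s)=\frac{q(s)}{M(r)}\leqslant\frac{4m(r)^{2-4\eta}}{M(r)}\leqslant m(r)^\theta,\qquad\theta=2-4\eta+a>2 .
\end{equation}
Only finitely many such components can thus meet a bounded interval. List them in increasing order as $(r_j,s_j)$, $j\geqslant1$. With $X=-\log m$, (\ref{eq:drop}) and (\ref{eq:bad}) give
\[
X(r_j)\geqslant\theta^{j-1}X(T),\qquad Y(s_j)\geqslant Y(r_{j+1})-B .
\]
Either $Y(r_{j+1})\geqslant2Y(r_j)$ for infinitely many $j$, or $Y(r_j)=O(2^j)=o(X(r_j))$. In both cases, infinitely many $j$ satisfy $Y(s_j)\geqslant2Y(r_j)-\eta X(r_j)$, that is,
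\[
\phi(s_j)\leqslant\phi(r_j)^2\,m(r_j)^{-\eta}.
\]
Multiplying by the first inequality of (\ref{eq:drop}), we obtain
\[
g(s_j)\leqslant\frac{4g(r_j)^2\,m(r_j)^{-5\eta}}{M(r_j)} .
\]
Since $m(r_j)\geqslant1/N(r_j)$, it follows that $N(s_j)\geqslant N(r_j)^{2-5\eta}/4$ for these $j$. But $\cE(N(s_j))=\cE(N(r_j))$ by (\ref{eq:param}). Hence $\gamma_-\leqslant\gamma_+/(2-5\eta)$, and we let $\eta\to0$.
\end{proof}

These results can be read in terms of caching. A least-recently-used cache holding $k$ files has fault probability $\pi_k=\PP(S_n\geqslant k)$, and the limit theorem suggests the approximation $G(k/n)$. The largest error over $k$ differs from $\Delta_n$ by at most $\delta_n$. For weights of finite variance, this error therefore has the same order as $\Delta_n$ along any sequence on which $n\Delta_n\to\infty$. Theorem \ref{thm:exact} also provides a remedy. For all weights of mean one, the averaged value $\EE[G(U_{k+1})]$ is a lower bound for $\pi_k$ with error at most $4L_n$. The term $R_n$ has disappeared, and the error is $O(1/n)$ whenever the variance is finite.

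\section{Examples}\label{sec:ex}

We begin with classical distributions, including the four considered in \cite{BHP}. The weights in this section are not necessarily normalized; they must be divided by their mean before theorem \ref{thm:small}(i) is applied.

\begin{ex}
For constant weights, $K$ is constant. For gamma weights, with $\phi(t)=(1+t)^{-a}$, we find $K(t)=(a+1)(a+2)/(a(1+t))$. In both cases $\Delta_n\asymp1/n$.
\end{ex}

\begin{ex}
For geometric weights on $\{0,1,\dots\}$ with $p_0=p$, and for Poisson weights with parameter $\lambda$, theorem \ref{thm:small}(i) gives respectively
\[
\Delta_n\sim\sqrt{\frac{p^3}{2\pi(1-p)n}}\qquad\text{and}\qquad
\Delta_n\sim\frac1\lambda\sqrt{\frac{e^{-\lambda}(1-e^{-\lambda})}{2\pi n}} .
\]
\end{ex}

\begin{ex}\label{ex:pareto}
Let $\PP(\omega>x)=x^{-a}$ for $x\geqslant1$, with $a>1$. These weights are bounded away from $0$, so $K$ is bounded at infinity and $\Delta_n\asymp L_n$. The order is $n^{1-a}$ if $a<2$, $(\log n)/n$ if $a=2$, and $1/n$ if $a>2$.
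\end{ex}

\begin{ex}\label{ex:inflated}
Let $\phi(t)=p_0+(1-p_0)(1+t)^{-a}$, with $0<p_0<1$ and $a>1$. For $t\geqslant1$ we have $g(t)\asymp t^{-a-1}$ and $K(t)\asymp t^{a-1}$. By (\ref{eq:E}), $\Delta_n\asymp n^{-(a+1)/(2a)}$. With an atom at $0$, every exponent in $(1/2,1)$ thus occurs without oscillation.
\end{ex}

The last two examples rely on gaps in the support of $\omega$. For a long time, the files below a wide gap behave as if their weight were zero.

\begin{lem}\label{lem:gap}
Suppose that $0<\omega\leqslant1$, that $\PP(b<\omega<a)=0$ for some $0<b<a$, and that $\rho=\PP(\omega\leqslant b)>0$. If
\[
b\rho\leqslant z\leqslant\EE[\omega e^{-\omega};\omega\geqslant a]\qquad\text{and}\qquad b\log(1/z)\leqslant a,
\]
then $\cE(n)\geqslant\min\{nz,\ \rho a^2/(4ez)\}$ for all $n$.
\end{lem}

\begin{proof}
Choose $t\geqslant1$ such that $\EE[\omega e^{-t\omega};\omega\geqslant a]=z$. Then $z\leqslant e^{-at}$, so $bt\leqslant1$ and $\phi(t)\geqslant\rho/e$. Also $z\leqslant g(t)\leqslant z+b\rho\leqslant2z$ and $|\phi'''(t)|\geqslant a^2z$. Hence $K(t)\geqslant\rho a^2/(4ez)$.
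\end{proof}

\begin{ex}\label{ex:slow}
We prove the optimality statement of theorem \ref{thm:small}. Let $a_1=1/2$ and $a_{j+1}=n_j^{-1/(2+\beta)}$, where the increasing integers $n_j$ will be chosen inductively, with $2a_{j+1}<a_j$. For $j\geqslant2$, spread the mass $\rho_j=2^{-j}a_j^\beta$ uniformly on $[a_j,2a_j]$. Spread the remaining mass, which is at least $1/2$, uniformly on $[1/2,1]$. Then $\PP(\omega\leqslant x)\leqslant x^\beta$ for $0<x<1/2$, and the density is bounded if $\beta\geqslant1$.

We apply lemma \ref{lem:gap} with $a=a_j$, $b=2a_{j+1}$ and $z=b\rho$. Since $\rho_{j+1}\leqslant\rho\leqslant1$, its hypotheses hold as soon as
\[
b\leqslant1/(4e)\qquad\text{and}\qquad b\log\bigl(1/(b\rho_{j+1})\bigr)\leqslant a_j .
\]
This is the case for all large $n_j$, whatever the later choices. The lemma gives
\[
\cE(n_j)\geqslant c_j\,n_j^{1/(2+\beta)},\qquad c_j=\min\{2^{-j},a_j^2/(8e)\}.
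\]
The number $c_j$ is fixed before $n_j$, so we can also require $\eta_{n_j}\leqslant c_j/j$. By (\ref{eq:E}), $\Delta_{n_j}\geqslant\eta_{n_j}n_j^{-(1+\beta)/(2+\beta)}$ for all large $j$.
\end{ex}

\begin{ex}\label{ex:triangle}
We prove the converse part of theorem \ref{thm:triangle}. Let $0\leqslant2\gamma_-\leqslant\gamma_+\leqslant1/2$. Choose positive numbers $u_j$ with $u_{j+1}\geqslant u_j/2$, such that $\tau_j=u_j/(2+2u_j)$ has lower limit $2\gamma_-$ and upper limit $\gamma_+$. A sequence moving slowly back and forth will do. Set
\[
a_1=1/8,\qquad a_{j+1}=a_j^{2+u_j},\qquad\PP(\omega=a_j)=2^{-j},
\]
and
\[
M_j=a_j^2/a_{j+1}=a_j^{-u_j},\qquad n_j=(M_j/a_j)^2=M_j/a_{j+1}.
\]
The sequence $M_j$ is nondecreasing. Moreover $n_{j+1}\geqslant n_j^2$ and $M_j=n_j^{\tau_j}$. For $n_j\leqslant n\leqslant n_{j+1}$, let $\psi(n)=\max\{M_j,a_{j+1}\sqrt n\}$. We claim that, for $j\geqslant2$ and such $n$,
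\begin{equation}\label{eq:psi}
2^{-j-5}\,\psi(n)\leqslant\cE(n)\leqslant2^{j+5}\,\psi(n).
\end{equation}

For the lower bound, let $i\geqslant2$. Apply lemma \ref{lem:gap} with $a=a_i$, $b=a_{i+1}$, $\rho=2^{-i}$ and $z=\max\{a_{i+1},a_i/\sqrt n\}$. The hypotheses hold, since $b\leqslant z\leqslant a_2\leqslant a_1/(2e)$ and $b\log(1/b)\leqslant\sqrt b\leqslant a$. We obtain
\[
\cE(n)\geqslant\frac{2^{-i}}{4e}\min\{M_i,a_i\sqrt n\}.
\]
The minimum equals $M_j$ for $i=j$, and $a_{j+1}\sqrt n$ for $i=j+1$.

For the upper bound, write $g(t)=\sum_iw_i$ with $w_i=2^{-i}a_ie^{-a_it}$. Then $K(t)\leqslant\sum_iw_ia_i^2/g(t)^2$. If $t\leqslant1/a_{i+1}$, the $i$-th term is at most
\[
a_i^2/w_{i+1}\leqslant2^{i+1}eM_i .
\]
If $t>1/a_{i+1}$, put $r=a_i/a_{i+1}\geqslant8$. The $i$-th term is then at most
\[
w_ia_i^2/w_{i+1}^2\leqslant2^{i+2}M_i\,re^{2-r}\leqslant2^{i+2}M_i .
\]
We use these bounds for $i\leqslant j$. The terms with $i>j$ add up to at most $a_{j+1}^2/g(t)$. Thus
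\[
\min\{ng,K\}\leqslant2^{j+4}M_j+\min\{ng,a_{j+1}^2/g\}\leqslant2^{j+4}M_j+a_{j+1}\sqrt n ,
\]
which completes the proof of (\ref{eq:psi}).

Since $n_j\geqslant8^{2^j}$, we have $2^j\leqslant\log n$. By (\ref{eq:E}) and (\ref{eq:psi}), $n\Delta_n=\psi(n)n^{o(1)}$. The ratio $\log\psi(n)/\log n$ decreases from $\tau_j$ to $\tau_j/2$ on $[n_j,n_j^2]$, and then increases to $\tau_{j+1}$ on $[n_j^2,n_{j+1}]$. Its lower and upper limits are therefore $\gamma_-$ and $\gamma_+$. Hence $(\underline\alpha,\overline\alpha)=(1-\gamma_+,1-\gamma_-)$, which is an arbitrary pair satisfying (\ref{eq:triangle}).
\end{ex}

\end{document}
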